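\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ths}{\theta_\star}
\newcommand{\gs}{g_\star}
\newcommand{\As}{\mathcal A_\star}
\newcommand{\Bs}{\mathcal B_\star}
\newcommand{\rsup}{\hat\rho_\star}
\newcommand{\rinf}{\check\rho_\star}
\newcommand{\Vs}{\mathsf V}
\newcommand{\Cs}{\mathsf C}
\newcommand{\Ks}{\mathsf K}
\newcommand{\Es}{\mathsf E}
\newcommand{\Xs}{\mathsf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact convergence rates of constrained iterative algorithms:\\ a threshold at dimension five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
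This paper asks whether a geometrically convergent optimization algorithm has an exact asymptotic rate when its limit lies on the boundary of a convex constraint set. We use the framework of Douc and Le Corff, which covers the Expectation Maximization and mirror descent algorithms. We add one assumption on the projection onto the constraint set, which is automatic when the gradient vanishes at the limit. We prove that the exact rate then always exists in dimension at most four. In every dimension $d\ge5$, we construct a strongly convex $C^2$ function and a convex body for which projected gradient descent has no exact rate, for almost every initialization. We also show that the worst-case oscillation of the rate is exponential in $d$. Finally, when the gradient vanishes at the limit, a square-Dini condition on the second derivatives restores the exact rate in all dimensions, and no weaker modulus of continuity does.
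\end{abstract}

\section{Introduction}

Many procedures in statistics and optimization replace a hard minimization by a sequence of easier ones. The Expectation Maximization (EM) algorithm \cite{dlr} and mirror descent \cite{bubeck} are standard examples. Their speed is commonly summarized by one number, the limit of $\|\theta_n-\ths\|^{1/n}$, where $\ths$ is the limit of the iterates $\theta_n$. For EM, this number is interpreted as a fraction of missing information \cite{dlr,mr}. At an interior limit, its existence follows from a theorem of Perron type \cite{pituk}: if $x_{n+1}=S_nx_n$ and $S_n\to S$, then either $x_n$ is eventually zero or $\|x_n\|^{1/n}$ tends to the modulus of an eigenvalue of $S$.

Less is known on the boundary. Douc and Le Corff \cite{dlc} prove a spectral upper bound $\rsup$ for arbitrary convex constraints, but their lower bounds require $\ths$ to be interior to an affine space or a submanifold. Vu and Raich \cite{vr} obtain the local rate of projected gradient descent for least squares when the projection is differentiable. Without differentiability, the limiting iteration is a nonlinear power method. Monotonicity of Rayleigh quotients is known for unperturbed methods of this kind \cite{bb}, and the natural candidates for the rate are cone-constrained eigenvalues and singular values \cite{st,ss}. Such spectra are finite for polyhedral cones but can be uncountable in general \cite{is}. For a different algorithm, GMRES(1), the root convergence factor was recently shown not to exist on an exceptional null set of initializations \cite{gmres}.

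We determine how far the existence of an exact rate extends to the boundary under the assumptions of \cite{dlc}. To our knowledge, the following results are new.
\begin{itemize}
\item If the projection onto the constraint set has directional derivatives at the relevant point, the exact rate exists in dimension $d\le4$, see Theorem~\ref{thm:four}. For every $d\ge5$ it can fail to exist for almost every initialization, already for projected gradient descent on a strongly convex $C^2$ function, see Theorem~\ref{thm:five}.
\item The distances from the lower and upper rates to $\rsup$ differ by a factor at most $e^{12d}$, see Theorem~\ref{thm:size}. Our examples reach a factor $e^{cd}$.
\item If the gradient vanishes at $\ths$ and the second derivatives have a modulus of continuity $\omega$ with $\int_0\omega(t)^2\,\mathrm dt/t<\infty$, the exact rate exists for all convex sets in all dimensions, see Theorem~\ref{thm:dini}. Every modulus violating this condition admits a counterexample, see Theorem~\ref{thm:sharp}.
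\end{itemize}
The threshold comes from a Sard property of the set of candidate rates. The role of such properties in perturbed dynamics is classical \cite{benaim}. Our counterexample adapts to convex cones Whitney's function that is not constant on an arc of critical points \cite{whitney}, in the form based on snowflake curves \cite{assouad,norton,hajlasz}.

Section~\ref{sec:framework} recalls the framework and Section~\ref{sec:main} states the main results. Sections~\ref{sec:H5} and~\ref{sec:H6} discuss the two additional assumptions and show that they cannot be removed. Theorems~\ref{thm:four} and~\ref{thm:five} are proved in Sections~\ref{sec:four} and~\ref{sec:five}, and Section~\ref{sec:discussion} draws some consequences. The remaining proofs are in Appendix~\ref{app:proofs}, and auxiliary lemmas in Appendix~\ref{app:tech}.

\paragraph{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\nabla$ for gradients and $\partial\varphi$ for the subdifferential of a convex function $\varphi$. The symbols $\partial_2\Q$, $\partial_{12}\Q$, $\partial_{22}\Q$ denote partial derivatives of a bivariate function. Maximum and minimum are written $\vee$ and $\wedge$. A convex body is a compact convex set with non-empty interior. A modulus is a continuous, non-decreasing, concave function $\omega$ on $\R_+$ with $\omega(0)=0$.

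\section{General framework}\label{sec:framework}

As in \cite{dlc}, an algorithm is specified by a set $\Theta\subset\R^q$ and a real function $(\theta,\theta')\mapsto\Q_\theta(\theta')$ on $\R^q\times\R^q$. We consider sequences in $\Theta$ satisfying
\[
\theta_{n+1}\in\operatorname*{argmin}_{\theta\in\Theta}\Q_{\theta_n}(\theta),\qquad n\in\mathbb N.
\]

\begin{example}[Population EM]\label{ex:pop}
Let $p_\theta$ be the joint density of a latent variable $X$ and an observation $Y$. The EM algorithm corresponds to $\Q_\theta(\theta')=-\mathbb E_\theta[\log p_{\theta'}(X,Y)\mid Y]$. Population EM \cite{bwy} averages this quantity over $Y$ under the true parameter.
\end{example}

\begin{example}[Gaussian EM]\label{ex:gauss}
Let $X\sim\mathcal N(\theta,I)$ and $Y\mid X\sim\mathcal N(X,I)$. Up to terms free of $\theta'$, $\Q_\theta(\theta')=\frac12\|\theta'-(\theta+Y)/2\|^2$. For a closed convex $\Theta$ with Euclidean projection $\Pi_\Theta$, the EM iteration is $\theta_{n+1}=\Pi_\Theta((\theta_n+Y)/2)$.
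\end{example}

\begin{example}[Mirror descent]\label{ex:md}
Here $\Q_\theta(\theta')=\eta\nabla f(\theta)^\top\theta'+D_\Phi(\theta',\theta)$, where $D_\Phi$ is the Bregman divergence of a mirror map $\Phi$. With $\Phi=\frac12\|\cdot\|^2$ and $\eta=1$ we obtain projected gradient descent,
\begin{equation}\label{eq:pgd}
\theta_{n+1}=\Pi_\Theta(\theta_n-\nabla f(\theta_n)).
\end{equation}
\end{example}

\section{Exact convergence rate}\label{sec:main}

Let $\ths\in\Theta$, let $\Vs$ be the linear span of $\Theta-\ths$, and set $d=\dim\Vs\ge1$. The first four assumptions are those of \cite{dlc}.
\begin{itemize}
\item[(H1)] $\Theta$ is a convex subset of $\R^q$.
\item[(H2)] $\Delta_n:=\theta_n-\ths$ tends to $0$.
\item[(H3)] Near $(\ths,\ths)$, $\Q$ is continuous, and $\partial_2\Q$ exists and is of class $C^1$.
\item[(H4)] With $\As=\partial_{22}\Q_{\ths}(\ths)$ and $\Bs=-\partial_{12}\Q_{\ths}(\ths)$, we have $\Bs=\Bs^\top$ and $|v^\top\Bs v|<v^\top\As v$ on $\Vs\setminus\{0\}$.
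\end{itemize}
Let $\rinf$ and $\rsup<1$ be the infimum and supremum of $|v^\top\Bs v|/v^\top\As v$ on $\Vs\setminus\{0\}$. The lower and upper rates of the sequence are
\[
\rho_-=\liminf_{n\to\infty}\|\Delta_n\|^{1/n},\qquad \rho_+=\limsup_{n\to\infty}\|\Delta_n\|^{1/n}.
\]
Theorems 1 and 2 of \cite{dlc} state that $\rho_+\le\rsup$, and that $\rho_-\ge\rinf$ if $\ths$ is in the relative interior of $\Theta$ and $\Delta_n$ is not eventually zero.

Equip $\Vs$ with the inner product $\ip xy=x^\top\As y$ and its norm $|\cdot|$. Define $\gs\in\Vs$ and a self-adjoint operator $S$ on $\Vs$, of norm $\rsup$, by
\[
\ip{\gs}{y}=\partial_2\Q_{\ths}(\ths)^\top y,\qquad \ip{Sx}{y}=x^\top\Bs y,\qquad x,y\in\Vs.
\]
Let $\Cs=\overline\Theta-\ths$. Projections in $\Vs$ are taken with respect to $|\cdot|$.
\begin{itemize}
\item[(H5)] For all $z\in\Vs$, the limit $Dz=\lim_{t\downarrow0}t^{-1}\big(\Pi_{\Cs}(-\gs+tz)-\Pi_{\Cs}(-\gs)\big)$ exists.
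\end{itemize}
The map $D$ need not be linear. If $\gs=0$, then (H5) holds for every convex set, see Section~\ref{sec:H5}.

\begin{theorem}\label{thm:four}
Suppose that (H1)--(H5) hold and $d\le4$. Then there is $\rho\in[0,\rsup]$ such that
\begin{equation}\label{eq:rate}
\rho_-=\rho_+=\rho\qquad\text{and}\qquad\Delta_{n+2}=\rho^2\Delta_n+o(\|\Delta_n\|).
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{sec:four}.\medskip

Given $0<a<b<1$, call $f\colon\R^d\to\R$ \emph{admissible} if it is strongly convex, $C^2$ on $\R^d$, $C^\infty$ away from $0$, and satisfies
\[
\nabla^2f\preceq I,\qquad\nabla f(0)=0,\qquad\nabla^2f(0)=I-\operatorname{diag}(a,b,\dots,b).
\]
On a convex body containing $0$, the iteration \eqref{eq:pgd} is then a strict contraction fixing $0$. From every initialization it satisfies (H1)--(H5), with $\ths=0$, $\gs=0$, $\rinf=a$ and $\rsup=b$.

\begin{theorem}\label{thm:five}
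There are a universal constant $c>0$ and, for each $d\ge5$, a convex body $\Theta_d\subset\R^d$ containing $0$ with the following property. For all $0<a<b<1$, there is an admissible $f$ such that, for Lebesgue-almost every $\theta_0\in\Theta_d$, the sequence \eqref{eq:pgd} on $\Theta_d$ satisfies
\begin{equation}\label{eq:norate}
\rho_-\le a+\frac{b-a}{1+e^{cd}}<b-\frac{b-a}{1+e^{cd}}\le\rho_+ .
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{sec:five}.\medskip

A typical run thus comes exponentially close, in $d$, to both constants $\rinf$ and $\rsup$ of \cite{dlc}. In particular $\rsup-\rho_-\ge e^{cd}(\rsup-\rho_+)$. This is optimal up to the value of $c$.

\begin{theorem}\label{thm:size}
Under (H1)--(H5), $\ \rsup-\rho_-\le e^{12d}(\rsup-\rho_+)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.\medskip

Slightly more regularity removes the restriction on $d$. For small $t>0$, let
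\[
\omega_\star(t)=\sup\big\{\|\partial_{22}\Q_\theta(\theta')-\As\|+\|\partial_{12}\Q_\theta(\theta')+\Bs\|\;:\;\|\theta-\ths\|\vee\|\theta'-\ths\|\le t\big\}.
\]
\begin{itemize}
\item[(H6)] $\gs=0$, and $t\mapsto\omega_\star(t)^2/t$ is integrable near $0$.
\end{itemize}

\begin{theorem}\label{thm:dini}
Under (H1)--(H4) and (H6), the conclusion of Theorem~\ref{thm:four} holds in every dimension.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\section{Comments on H5}\label{sec:H5}

If $\gs=0$, the difference quotient in (H5) equals $\Pi_{\Cs/t}(z)$. The sets $\Cs/t$ increase as $t\downarrow0$, and the closure of their union is the tangent cone $\Ks$ of $\Theta$ at $\ths$. Hence (H5) holds with $D=\Pi_{\Ks}$.

For arbitrary $\gs$, (H5) holds when $\Theta$ is semialgebraic, because the difference quotient is a bounded semialgebraic function of $t$. This covers polyhedra, balls and semidefinite constraints.

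Projections onto planar convex sets can fail to have directional derivatives \cite{shapiro}. The same mechanism, an oscillating curvature, shows that (H5) cannot be removed from Theorem~\ref{thm:four}.

\begin{proposition}\label{prop:plane}
In Example~\ref{ex:gauss} with $d=2$, there are a closed convex set $\Theta$ with non-empty interior and an observation $Y$ such that (H1)--(H4) hold and, for all $\theta_0\in\Theta$ outside a line, $\rho_-=1/8$ and $\rho_+=1/4$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:H5}.

\section{Comments on H6}\label{sec:H6}

In Example~\ref{ex:pop}, let $\ths$ be the true parameter and assume that one may differentiate under the integral sign. Then $\gs=0$ even if $\ths$ is on the boundary, because the score is centered. In Example~\ref{ex:md}, $\gs=0$ whenever $\nabla f(\ths)=0$, as in noiseless constrained regression.

The integral condition holds for H\"older continuous second derivatives, and more generally if $\omega_\star(t)=O(|\log t|^{-\alpha})$ with $\alpha>1/2$. It cannot be weakened.

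\begin{theorem}\label{thm:sharp}
Let $d\ge5$, $0<a<b<1$, and let $\omega$ be a modulus with $\int_0^1\omega(t)^2\,\mathrm dt/t=\infty$. There is an admissible $f$ with $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|)$ for all $x,y$, such that the sequence \eqref{eq:pgd} on $\Theta_d$ satisfies \eqref{eq:norate} for some $\theta_0\in\Theta_d$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:H6}.\medskip

Nor can the condition $\gs=0$ be replaced by (H5). The next result has $\omega_\star\equiv0$. It also shows that the threshold of Theorem~\ref{thm:four} is sharp for EM itself.

\begin{proposition}\label{prop:em}
In Example~\ref{ex:gauss} with $d\ge5$, there are a closed convex set $\Theta$, an observation $Y$ and an initialization such that (H1)--(H5) hold and $\rho_-<\rho_+$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:H6}.

\section{Proof of Theorem \ref{thm:four}}\label{sec:four}

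Assume (H1)--(H5) in this section. The limiting iteration is $T=D\circ S$. Define
\[
\Es=\{x\in\Vs\setminus\{0\}: T^2x=r^2x\text{ for some }r>0\},\qquad r(x)=\big(|T^2x|/|x|\big)^{1/2},\qquad\Sigma=r(\Es).
\]

\begin{proof}[Proof of Theorem~\ref{thm:four}]
By Proposition~\ref{prop:sard} below, $\Sigma$ has empty interior. Proposition~\ref{prop:limit} then gives \eqref{eq:rate}, and $\rho\le\rsup$ by Lemma~\ref{lem:normal}.
\end{proof}

The contraction in the first lemma is \cite[Proposition 2]{dlc}. We rederive it in the form we need.

\begin{lemma}\label{lem:normal}
We have $\Pi_{\Cs}(-\gs)=0$. There is $C>0$ such that, for every $\beta\in(\rsup,1)$ and all large $n$, $|\Delta_{n+1}|\le\beta|\Delta_n|$ and
\begin{equation}\label{eq:normal}
\Delta_{n+1}=\Pi_{\Cs}(-\gs+S\Delta_n+e_n),\qquad|e_n|\le\eps_n|\Delta_n|,\qquad\eps_n=C\omega_\star(C|\Delta_n|)\to0 .
\end{equation}
\end{lemma}
\begin{proof}
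For large $n$, optimality gives $\partial_2\Q_{\theta_n}(\theta_{n+1})^\top(z-\Delta_{n+1})\ge0$ for all $z\in\Cs$. By Taylor's formula, this reads
\[
\ip{\gs+\Delta_{n+1}-S\Delta_n-e_n}{z-\Delta_{n+1}}\ge0,
\]
where $e_n\in\Vs$, $|e_n|\le Ct_n\omega_\star(Ct_n)$ and $t_n=|\Delta_n|\vee|\Delta_{n+1}|$. This inequality characterizes the projection in \eqref{eq:normal}. Letting $n\to\infty$ gives $\Pi_{\Cs}(-\gs)=0$. Since $\Pi_{\Cs}$ is $1$-Lipschitz, $|\Delta_{n+1}|\le\rsup|\Delta_n|+o(t_n)$. The contraction follows, and so $t_n=|\Delta_n|$ for large $n$.
\end{proof}

If $\Delta_n$ is eventually zero, Theorems~\ref{thm:four}, \ref{thm:size} and~\ref{thm:dini} are trivial. Otherwise $\Delta_n\ne0$ for all large $n$ by Lemma~\ref{lem:normal}. We assume this and set $u_n=\Delta_n/|\Delta_n|$.

\begin{lemma}\label{lem:D}
The map $D$ is positively homogeneous and $1$-Lipschitz, and $\Delta_{n+1}=T\Delta_n+o(|\Delta_n|)$. For all $z,z'\in\Vs$, $\ip{\gs}{Dz}=0$ and
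\begin{equation}\label{eq:star}
|Dz-Dz'|^2\le\ip{Dz}{z}+\ip{Dz'}{z'}-2\ip{Dz}{z'}.
\end{equation}
\end{lemma}
\begin{proof}
The maps $D_tz=\Pi_{\Cs}(-\gs+tz)/t$ are $1$-Lipschitz, so they converge to $D$ locally uniformly. This gives the first assertions, since $\Delta_{n+1}/|\Delta_n|=D_{|\Delta_n|}(Su_n+o(1))$. For $p=tD_tz$, the variational inequalities of the projections of $-\gs$ and $-\gs+tz$ give $0\le\ip{\gs}{p}\le t\ip zp\le t^2|z|^2$. Hence $\ip{\gs}{Dz}=0$.

A projection onto a closed convex set is the gradient of a convex function. So $D_t$ is the gradient of the convex function $E_t(z)=\int_0^1\ip{D_t(sz)}{z}\,\mathrm ds$. The standard inequality for convex functions with $1$-Lipschitz gradient \cite[Theorem 2.1.5]{nesterov} gives
\[
E_t(z')\ge E_t(z)+\ip{D_tz}{z'-z}+\tfrac12|D_tz-D_tz'|^2 .
\]
As $E_t(z)\to\frac12\ip{Dz}{z}$, we obtain \eqref{eq:star}.
\end{proof}

In particular, along any subsequence,
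\begin{equation}\label{eq:blowup}
u_n\to u\quad\Longrightarrow\quad\Delta_{n+j}/|\Delta_n|\to T^ju\quad\text{for each }j\ge0.
\end{equation}
Let $J(x)=\ip{Sx}{Tx}$. By \eqref{eq:star} with $z'=0$,
\begin{equation}\label{eq:J}
|Tx|^2\le J(x)\le\rsup|x|\,|Tx|.
\end{equation}
If $Tx\ne0$, set $\lambda(x)=J(Tx)/J(x)$ and $\mu(x)=\lambda(x)\wedge(|Tx|/|x|)$. If $Tx=0$, set $\mu(x)=0$. The function $\mu$ is continuous on $\Vs\setminus\{0\}$ and invariant under positive scaling. It vanishes exactly where $T^2x=0$.

\begin{lemma}\label{lem:lyap}
If $Tx\ne0$, then $\mu(x)\le\lambda(x)\le\mu(Tx)$. If $\mu(Tx)=\mu(x)=m>0$, then $T^3x=mTx$, so that $\sqrt m\in\Sigma$.
\end{lemma}
\begin{proof}
We may assume $T^2x\ne0$. Apply \eqref{eq:star} with $z=\lambda(x)Sx$ and $z'=ST^2x$. Since $S$ is self-adjoint,
\[
|T^3x-\lambda(x)Tx|^2\le\lambda(x)^2J(x)+J(T^2x)-2\lambda(x)J(Tx)=J(Tx)\big(\lambda(Tx)-\lambda(x)\big).
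\]
Moreover $\lambda(x)<|T^2x|/|Tx|$ by \eqref{eq:J}. Hence $\lambda(x)\le\mu(Tx)$. If $\mu(Tx)=\mu(x)=m$, then $\lambda(x)=m$, and the strict inequality forces $\lambda(Tx)=m$. The display then gives $T^3x=mTx$.
\end{proof}

\begin{proposition}\label{prop:limit}
The open interval $(\rho_-,\rho_+)$ is contained in $\Sigma$. If $\Sigma$ has empty interior, then \eqref{eq:rate} holds for some $\rho\ge0$.
\end{proposition}
\begin{proof}
Let $m_-$ and $m_+$ be the lower and upper limits of $\mu(\Delta_n)$. If $m_-<m<m_+$, then $\mu(\Delta_n)\ge m>\mu(\Delta_{n+1})$ infinitely often. Let $u$ be a limit point of $u_n$ along these indices. Then $\mu(u)\ge m>0$, so $Tu\ne0$, and $\mu(Tu)\le m$ by \eqref{eq:blowup}. Lemma~\ref{lem:lyap} gives $\sqrt m\in\Sigma$. Thus
\begin{equation}\label{eq:interval}
(\sqrt{m_-},\sqrt{m_+})\subset\Sigma.
\end{equation}

We next show that $m_-\le\rho_-^2$ and $\rho_+^2\le m_+$, which proves the first claim. For $\eta\ge0$, let $J_\eta=J+\eta|\cdot|^2$. Consider a subsequence along which $u_n\to u$. If $J_\eta(u)>0$, then $J_\eta(\Delta_{n+1})/J_\eta(\Delta_n)\to J_\eta(Tu)/J_\eta(u)$ along it.
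\begin{itemize}
\item Let $\eta>0$. The limit is zero if $Tu=0$. Otherwise, by \eqref{eq:J}, it is at most $\lambda(u)+\eta\le\mu(Tu)+\eta\le m_++\eta$. Since $J_\eta\ge\eta|\cdot|^2$, we get $\rho_+^2\le m_++\eta$.
\item Let $\eta=0$ and suppose $m_->0$. Then $Tu\neq0$, and the limit is $\lambda(u)\ge\mu(u)\ge m_-$. Since $J\le|\cdot|^2$, we get $\rho_-^2\ge m_-$.
\end{itemize}

If $\Sigma$ has empty interior, \eqref{eq:interval} shows that $\mu(\Delta_n)$ has a limit $m$. If $m=0$, each limit point $u$ of $(u_n)$ has $T^2u=0$. If $m>0$, each limit point has $Tu\ne0$ and $\mu(Tu)=\mu(u)=m$, so $T^3u=mTu$. In both cases \eqref{eq:blowup} gives $\Delta_{n+2}=m\Delta_n+o(|\Delta_n|)$, which implies \eqref{eq:rate} with $\rho=\sqrt m$.
\end{proof}

For $x\in\Es$, let $\xi(x)$ be the unit vector of $\Vs\times\Vs$ in the direction of $(x,Tx/r(x))$. The next inequality is the source of both Theorem~\ref{thm:four} and Theorem~\ref{thm:size}. A similar quadratic estimate for critical values of distance functions is due to Ferry \cite{ferry}.

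\begin{lemma}\label{lem:sep}
Let $x,x'\in\Es$ with $r=r(x)\ge r'=r(x')$. For all $t\ge0$,
\[
r-r'\le(\rsup-r')\,|\xi(x)-t\xi(x')|^2 .
\]
\end{lemma}
\begin{proof}
On $\Vs\times\Vs$, set $\mathbf S(y,y')=(Sy',Sy)$ and $\mathbf D(y,y')=(Dy,Dy')$. Then $\mathbf S$ is self-adjoint of norm $\rsup$, and $\mathbf D$ satisfies \eqref{eq:star}. The vectors $\xi=\xi(x)$ and $\zeta=t\xi(x')$ satisfy $\mathbf{DS}\xi=r\xi$ and $\mathbf{DS}\zeta=r'\zeta$. Apply \eqref{eq:star} with $z=\mathbf S\xi/r$ and $z'=\mathbf S\zeta/r'$, and multiply by $r'$:
\[
r'|\xi-\zeta|^2\le\ip{\xi-\zeta}{\mathbf S(\xi-\zeta)}-(1-r'/r)\ip{\xi}{\mathbf S\xi}.
\]
The case $t=0$ gives $\ip\xi{\mathbf S\xi}\ge r$. The right-hand side is therefore at most $\rsup|\xi-\zeta|^2-(r-r')$.
\end{proof}

\begin{proposition}\label{prop:sard}
If $d\le4$, then $\Sigma$ has Lebesgue measure zero.
\end{proposition}
\begin{proof}
We first find a closed convex cone $\Ks$ such that $\Sigma\setminus r(\Es\cap\partial\Ks)$ is finite. If $\gs\ne0$, take the half-space $\{\ip{\gs}{\cdot}\ge0\}$, whose boundary contains $\Es$ by Lemma~\ref{lem:D}. If $\gs=0$, take the tangent cone, so that $D=\Pi_{\Ks}$. For $x\in\Es$ and $r=r(x)$, the point $y=Tx/r$ also belongs to $\Es\subset\Ks$, and $r(y)=r$. If neither point is in $\partial\Ks$, then $Sx=ry$ and $Sy=rx$, so $r^2$ is an eigenvalue of $S^2$.

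By homogeneity, it is enough to consider the points of $\Es\cap\partial\Ks$ in one of the $2d$ affine hyperplanes $\{x_i=\pm1\}$. They lie on the boundary of a convex subset of this hyperplane. As $d-2\le2$, this boundary is covered by countably many Lipschitz images of subsets of $\R^2$. The map $\xi$ is locally Lipschitz on $\Es$, and Lemma~\ref{lem:sep} with $t=1$ gives
\begin{equation}\label{eq:holder}
|r(x)-r(x')|\le|\xi(x)-\xi(x')|^2 .
\end{equation}
Lemma~\ref{lem:sard}, applied to countably many pieces, concludes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:five}}\label{sec:five}

In this section, $\ip\cdot\cdot$ and $|\cdot|$ are Euclidean, $S=\operatorname{diag}(a,b,\dots,b)$, and $\mathbb S$ is the unit sphere of $\R^{d-1}$. We build a cone carrying an arc of eigenvectors of $T$ with non-constant eigenvalue. We then show that small perturbations can steer any orbit to either end of the arc. Finally, we choose the perturbations at random.

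\subsection{The constraint set}

Lemma~\ref{lem:curve} provides a universal $c>0$ and, with $\ell=cd/2$, a $\frac12$-H\"older curve $w\colon[-2\ell,2\ell]\to\mathbb S$ such that
\begin{equation}\label{eq:w}
\ip{w(s)}{w(t)}\le e^{-|s-t|}.
\end{equation}
This is where $d\ge5$ is needed.

\begin{lemma}\label{lem:gauge}
There is a continuous $G\colon\mathbb S\to[e^{-\ell},e^\ell]$ such that $\varphi(y)=|y|G(y/|y|)$, with $\varphi(0)=0$, is convex and:
\begin{itemize}
\item[(i)] $G(v)v\in\partial\varphi(v)$ for every point $v$ of the curve $w$;
\item[(ii)] $G=e^{-\ell}$ near $w(-2\ell)$ and $G=e^{\ell}$ near $w(2\ell)$;
\item[(iii)] $\{G\le\sigma\}$ is connected for every $\sigma\ge e^{-\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varphi_0(y)=\max_{p\in\mathsf P}\ip py$, where
\[
\mathsf P=\{p\in\R^{d-1}:|p|\le e^\ell,\ \ip p{w(s)}\le e^s\text{ for all }s\in[-2\ell,\ell]\}.
\]
By \eqref{eq:w}, $e^{t\wedge\ell}w(t)\in\mathsf P$ for every $t$. Hence $\varphi_0(w(t))=e^{t\wedge\ell}$. For $s\le\ell$ we even have $\ip{e^\ell w(2\ell)}{w(s)}\le e^{s-\ell}$. So $e^\ell v\in\mathsf P$ and $\varphi_0(v)=e^\ell$ for all $v\in\mathbb S$ near $w(2\ell)$.

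We now fill in the unwanted local minima of $\varphi_0$ on $\mathbb S$. Set
\[
G(v)=e^{-\ell}\vee\inf_\pi\max(\varphi_0\circ\pi),
\]
where $\pi$ runs over the continuous paths in $\mathbb S$ from $w(-2\ell)$ to $v$. Then $\varphi_0\le G\le e^\ell$ on $\mathbb S$. If $v,v'$ lie in a spherical cap $U$, then $G(v')\le G(v)\vee\sup_U\varphi_0$. It follows that $G$ is continuous, and locally constant on $\{G>\varphi_0\}$.

Near each point, $\varphi$ therefore lies above a convex function that touches it at this point, namely $\varphi_0$ or a positive multiple of $|\cdot|$. This implies convexity. Indeed, otherwise the difference between $\varphi$ and its chord would have a positive maximum on some segment. The touching function would force this difference to be constant near its first maximizer, which is absurd.

Using $w$ as a path gives $G(w(t))=e^{-\ell}\vee e^{t\wedge\ell}$. Since $\varphi\ge\varphi_0\vee e^{-\ell}|\cdot|$, the linear form $\ip{G(v)v}{\cdot}$ is below $\varphi$ for $v=w(t)$, with equality at $v$. This is (i). Property (ii) holds at $w(-2\ell)$ because $G>\varphi_0$ there, and at $w(2\ell)$ because $\varphi_0=e^\ell$ nearby. For $\sigma'>e^{-\ell}$, the set $\{G<\sigma'\}$ is path-connected by construction. So $\{G\le\sigma\}=\bigcap_{\sigma'>\sigma}\overline{\{G<\sigma'\}}$ is a nested intersection of compact connected sets, which proves (iii).
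\end{proof}

Define
\[
\Ks=\{(t,y)\in\R\times\R^{d-1}:t\ge\varphi(y)\},\qquad\Theta_d=\{x\in\Ks:|x|\le1\},\qquad T=\Pi_{\Ks}\circ S .
\]
For $v\in\mathbb S$, let $u(v)$ be the unit vector in the direction of $(G(v),v)$. Suppose that $\sigma v\in\partial\varphi(v)$, where $\sigma=G(v)$. Then $(-1,\sigma v)$ is an outer normal to $\Ks$ along the ray through $(\sigma,v)$, and
\begin{equation}\label{eq:eigen}
S(\sigma,v)=\varrho(\sigma)\,(\sigma,v)+\frac{(b-a)\sigma}{1+\sigma^2}\,(-1,\sigma v),\qquad\varrho(\sigma)=\frac{a\sigma^2+b}{1+\sigma^2}.
\end{equation}
Hence $Tu(v)=\varrho(\sigma)u(v)$. In particular, $U(s)=u(w(s))$ is a $\frac12$-H\"older arc of eigenvectors of $T$. Its ends $u_\pm=U(\mp2\ell)$ have the eigenvalues
\[
r_-=a+\frac{b-a}{1+e^{cd}},\qquad r_+=b-\frac{b-a}{1+e^{cd}}.
\]

Let $\Es_\pm=\{x\in\Ks:Tx=r_\pm x\}$. There are open cones $\mathsf O_\pm\ni u_\pm$ such that
\begin{equation}\label{eq:trap}
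T(\mathsf O_\pm)\subset\Es_\pm .
\end{equation}
To see this, let $x=(t,y)$ be close to $u_\pm$ and $v=y/|y|$. By Lemma~\ref{lem:gauge}(ii), $\sigma v\in\partial\varphi(v)$ with $\sigma=G(v)=e^{\mp\ell}$. The vector $Sx$ is a linear combination of $(\sigma,v)$ and $(-1,\sigma v)$. Both coefficients are positive, by \eqref{eq:eigen} and continuity. So $Tx$ is a positive multiple of $u(v)\in\Es_\pm$.

\subsection{Steering an orbit}

Let $\Xs=\{u\in\Ks:|u|=1\}$ and $\vartheta(u)=\ip{Su}u$. For $u\in\Xs$, the vector $Su-Tu$ is in the polar cone of $\Ks$ and orthogonal to $Tu$. With $\hat Tu=Tu/|Tu|$, the Cauchy--Schwarz inequality gives
\[
a\le\vartheta(u)\le\ip{Tu}u\le|Tu|=\ip{Su}{\hat Tu}\le\sqrt{\vartheta(u)\vartheta(\hat Tu)}.
\]
Thus $\vartheta(\hat Tu)\ge\vartheta(u)$, with equality only if $\hat Tu=u$. An \emph{$\eps$-step} leads from $u\in\Xs$ to any point $\hat Tz$ with $z\in\Xs$ and $|z-u|<\eps$.

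\begin{lemma}\label{lem:chain}
For every $\eps>0$ and $u\in\Xs$, both $u_+$ and $u_-$ can be reached from $u$ in finitely many $\eps$-steps.
\end{lemma}
\begin{proof}
Let $Z$ be the set of reachable points, $m=\sup_Z\vartheta$ and $F=\{z\in\Xs:\vartheta(z)\ge m\}$. The points of $\Xs$ are the directions of the vectors $(\sigma,v)$ with $v\in\mathbb S$ and $G(v)\le\sigma\le\infty$. There $\vartheta=\varrho(\sigma)$, which decreases in $\sigma$. So $F$ is a continuous image of $\{(\sigma,v):G(v)\le\sigma\le\varrho^{-1}(m)\}$. It contains $u_+$, and it is connected by Lemma~\ref{lem:gauge}(iii).

If $z\in F$ is at distance less than $\eps$ from $Z$, then $\hat Tz\in Z$. Hence $\vartheta(\hat Tz)\le m\le\vartheta(z)$, and $z=\hat Tz\in Z$. This applies to a maximizer of $\vartheta$ on $\overline Z$. So $Z\cap F$ is non-empty, open and closed in $F$, and $u_+\in Z$. Finally, $u_+$ is joined to $u_-$ by an arc of fixed points of $\hat T$, which can be followed by $\eps$-steps.
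\end{proof}

Let $\bar\eps=\frac12(a\wedge(1-b))$, $\alpha=a/2$ and $\beta=(1+b)/2$. Consider $C^2$ functions $h$ on $\R^d$ that are smooth away from $0$, vanish at $0$ with their first two derivatives, and satisfy $\|\nabla^2h\|\le\bar\eps$. For such $h$, the function $f_h(x)=\frac12\ip x{(I-S)x}-h(x)$ is admissible. Set $M_h(x)=\Pi_{\Ks}(Sx+\nabla h(x))$. For $x\in\Ks$ we have $\ip{M_h(x)}x\ge\ip{Sx+\nabla h(x)}x$, so
\begin{equation}\label{eq:ab}
\alpha|x|\le|M_h(x)|\le\beta|x|.
\end{equation}
In particular $M_h(\Theta_d)\subset\Theta_d$, so on $\Theta_d$ the map $M_h$ is the iteration \eqref{eq:pgd} for $f_h$.

\begin{lemma}\label{lem:steer}
Fix $\eps\in(0,\bar\eps]$ and a sign $\pm$. There are $\delta\in(0,1/2]$ and a finite family $\mathcal F$ of smooth functions, supported in $\{\delta<|\cdot|<1\}$ and with Hessians bounded by $\eps$, with the following property. For each $x\in\Ks$ with $|x|\ge1$, some $h\in\mathcal F$ \emph{suits} $x$, meaning that all points of the $M_h$-orbit of $x$ with norm at most $\delta$ belong to $\Es_\pm$.
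\end{lemma}
\begin{proof}
Such maps $M_h$ equal $T$ on $\{|\cdot|\ge1\}$. It is thus enough to treat $x$ in the compact set $\Ks\cap\{1\le|\cdot|\le1/a\}$.

Put $x_0=x$ and $x_{k+1}=T(|x_k|z_k)$, where $z_k=x_k/|x_k|$ as long as $|x_k|\ge1/2$. Afterwards, use Lemma~\ref{lem:chain} to choose $z_k\in\Xs$ within $\eps/C_b$ of $x_k/|x_k|$, so that some $x_m$ is a positive multiple of $u_\pm$. Here $C_b$ is the constant of Lemma~\ref{lem:interp}. Apply that lemma to $e_k=S(|x_k|z_k-x_k)$ for $k<m$. We get a smooth $h$ with compact support in $\{|x_m|<|\cdot|<1\}$, such that $\|\nabla^2h\|\le\eps$ and $M_h^m(x)=x_m$.

For $x'$ close to $x$, the point $M_h^m(x')$ lies in $\mathsf O_\pm$ and is closer to $0$ than the support of $h$. By \eqref{eq:trap}, all later iterates lie in $\Es_\pm$. Extract a finite cover by such neighborhoods. By \eqref{eq:ab}, it suffices to take $\delta\le1/2$ smaller than $\alpha^m$ for each of the corresponding integers $m$.
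\end{proof}

\subsection{The objective function}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
For $j=0,1,\dots$ and each sign, take the pair $(\delta,\mathcal F)$ given by Lemma~\ref{lem:steer} for $\eps=2^{-j}\bar\eps$, and list it $\#\mathcal F$ times. This gives a sequence $(\delta_k,\mathcal F_k)_{k\ge1}$ such that $\sum1/\#\mathcal F_k$ diverges over the indices of either sign. Draw the $h_k$ independently, each uniformly in $\mathcal F_k$, and set
\[
R_1=1,\qquad R_{k+1}=(\delta_kR_k)^{k+1},\qquad h=\sum_{k\ge1}R_k^2\,h_k(\cdot/R_k).
\]
The terms are supported in the disjoint annuli $\{\delta_kR_k<|\cdot|<R_k\}$, and their Hessians tend uniformly to zero. Hence $\nabla^jh(x)=o(|x|^{2-j})$ at $0$ for $j\le2$. So $h$ is $C^2$ and $f_h$ is admissible.

Fix $\theta_0\in\Theta_d\setminus\{0\}$ and let $k$ be large. The last iterate $x$ with $|x|\ge R_k$ depends only on $h_1,\dots,h_{k-1}$, and $|x|\le R_k/\alpha\le\delta_{k-1}R_{k-1}$. From $x$ until its norm falls below $R_{k+1}$, the orbit is therefore $R_k$ times the $M_{h_k}$-orbit of $x/R_k$.

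Order each $\mathcal F_k$, and let $A_k$ be the event that $h_k$ is the first element that suits $x/R_k$. Given $h_1,\dots,h_{k-1}$, it has probability $1/\#\mathcal F_k$. The events $A_k$ are thus independent. By the Borel--Cantelli lemma, almost surely infinitely many of them occur for each sign.

Let $n_k$ be the first index with $|\theta_n|\le\delta_kR_k$, and $n_k'$ the first with $|\theta_n|<R_{k+1}$. By \eqref{eq:ab}, $n_k/n_k'=O(1/k)$ and $\log|\theta_{n_k}|=O(n_k)$. On $A_k$ we have $\theta_{n_k'}=r_\pm^{\,n_k'-n_k}\theta_{n_k}$, with the sign attached to $k$. So, almost surely, both $r_-$ and $r_+$ are limit points of $|\theta_n|^{1/n}$.

Each $\theta_n$ is a measurable function of $(\theta_0,(h_k)_k)$. By Fubini's theorem, for almost every draw of $h$, \eqref{eq:norate} holds for almost every $\theta_0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Cone-constrained eigenvalues}
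Let $M$ be a symmetric matrix and $\Ks\subset\R^d$ a closed convex cone with dual cone $\Ks^*$. A number $\lambda$ is a $\Ks$-eigenvalue of $M$ if $\Ks\ni x\perp Mx-\lambda x\in\Ks^*$ for some $x\ne0$ \cite{st}. For $S=I/2-\eta M$ with $\eta>0$ small, this implies $\Pi_{\Ks}(Sx)=(1/2-\eta\lambda)x$. By Proposition~\ref{prop:sard}, the $\Ks$-eigenvalues form a null set when $d\le4$. By \eqref{eq:eigen} with $M=-S$, they can fill an interval when $d\ge5$.

\subsection{Scope of the examples}
Some irregularity of the constraint set is unavoidable. If $\Theta$ is semialgebraic, so is $\Es$, which is then a finite union of connected $C^1$ manifolds. By \eqref{eq:holder}, $r$ is constant on each of them. So $\Sigma$ is finite, and \eqref{eq:rate} holds in every dimension. We do not know whether Theorem~\ref{thm:five} can hold for every $\theta_0\ne0$, or Theorem~\ref{thm:sharp} for almost every $\theta_0$.

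\subsection{The value of the rate}
By \eqref{eq:blowup}, a positive rate in \eqref{eq:rate} belongs to $\Sigma$. It need not be $\rsup$. Theorem 3 of \cite{dlc}, which we have not used, asserts that it is $\rsup$ for smooth $\Q$ at an interior limit, provided that $\rsup^2\le\rinf$ and every tail of $(\Delta_n)$ spans $\Vs$. That statement needs a further hypothesis. On $\R^2$, take $\Q_\theta(\theta')=\frac12\|\theta'-F(\theta)\|^2$ with $F(x,y)=(x/2,\,2y/3-5x^2/12)$. The orbit $(2^{-n},4^{-n})$ meets those conditions with $\rinf=1/2$ and $\rsup=2/3$, but its rate is $1/2$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Exact convergence rate}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Since $\rho_+\le\rsup$, we may assume $\rho_-<\rho_+$. Let $\rho_-<r'<r<\rho_+$ and $L=\frac12\log\frac{\rsup-r'}{\rsup-r}$. It suffices to show $L\le6d$.

Fix $N\ge1$. By Proposition~\ref{prop:limit}, there are $x_1,\dots,x_N\in\Es$ with $\rsup-r(x_j)=e^{-2jL/N}(\rsup-r')$. Let $\Gamma_{ij}=\ip{\xi(x_i)}{\xi(x_j)}$. If $\Gamma_{ij}>0$, Lemma~\ref{lem:sep} with $t=\Gamma_{ij}$ gives $\Gamma_{ij}\le e^{-|i-j|L/N}$. Otherwise $\Gamma_{ij}+\Gamma_{ij}^2\le0$.

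We conclude by the Gram matrix argument used for spherical codes. The matrix $\Gamma$ is positive semidefinite, with trace $N$ and rank at most $2d$. So $\sum\Gamma_{ij}\ge0$ and $\sum\Gamma_{ij}^2\ge N^2/(2d)$. Therefore
\[
\frac{N^2}{2d}\le\sum_{i,j}(\Gamma_{ij}+\Gamma_{ij}^2)\le N\sum_{k\in\mathbb Z}\big(e^{-|k|L/N}+e^{-2|k|L/N}\big)\le N\Big(2+\frac{3N}L\Big).
\]
Letting $N\to\infty$ gives $L\le6d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
We show that a Rayleigh quotient is almost monotone. Square-integrable errors appear in the same way in the logarithmic convexity method \cite{an}, and comparison with a rescaled earlier iterate is used in \cite[Proposition 3.2]{bb}.

Here (H5) holds with $D=\Pi_{\Ks}$, where $\Ks$ is the tangent cone. By Lemma~\ref{lem:normal}, $|\Delta_n|$ decays geometrically, so (H6) gives $\sum\eps_n^2<\infty$. Set
\[
p_n=|\Delta_{n+1}|/|\Delta_n|,\qquad s_n=\ip{Su_n}{u_{n+1}},\qquad\delta_n=|u_{n+1}-u_{n-1}|.
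\]
For large $n$, \eqref{eq:normal} means that
\begin{equation}\label{eq:vi}
\ip{S\Delta_n+e_n-\Delta_{n+1}}{z-\Delta_{n+1}}\le0\qquad\text{for all }z\in\Cs.
\end{equation}
Taking $z=0$ gives $s_n\ge p_n-\eps_n$. Since $u_{n+1}\in\Ks$, we also have $s_n\le|Tu_n|=p_n+o(1)$. Thus $s_n-p_n\to0$.

Now take $z=|\Delta_{n+1}|u_{n-1}$, which lies on the segment $[0,\Delta_{n-1}]\subset\Cs$. Dividing \eqref{eq:vi} by $|\Delta_n||\Delta_{n+1}|$ gives
\begin{equation}\label{eq:mono}
s_n-s_{n-1}\ge\tfrac12p_n\delta_n^2-\eps_n\delta_n\ge-\Big(2\eps_n\wedge\frac{\eps_n^2}{2p_n}\Big).
\end{equation}
Fix $\eta>0$. If $n$ is large and $s_{n-1}>\eta$, then $s_n\ge\eta-2\eps_n$, so $p_n\ge\eta/2$. Hence $s_n\vee\eta\ge(s_{n-1}\vee\eta)-\eps_n^2/\eta$ for all large $n$, and the bounded sequence $(s_n\vee\eta)$ converges. As $\eta$ is arbitrary, $p_n$ tends to some $\rho\in[0,\rsup]$. If $\rho=0$, \eqref{eq:rate} follows at once. If $\rho>0$, then \eqref{eq:mono} gives $\delta_n\to0$, and \eqref{eq:rate} follows again.
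\end{proof}

\subsection{Comments on H5}\label{app:H5}

In Example~\ref{ex:gauss}, write $\theta=(t,y)\in\R\times\R^{d-1}$. Take $Y=(-2,0)$ and $\Theta=\{t\ge\psi(y)\}$, where $\psi$ is convex and $0\le\psi(y)\le C|y|^2$. The EM map is a contraction fixing $0$. So (H1)--(H4) hold with $\ths=0$, $\As=I$, $\Bs=I/2$ and $\gs=(1,0)$. If $t<\psi(y)$, then
\begin{equation}\label{eq:epi}
\Pi_\Theta(t,y)=(\psi(y'),y'),\quad\text{where $y'$ is characterized by}\quad y-y'\in(\psi(y')-t)\,\partial\psi(y').
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Let $L(y)=\log\log\log(e^e+1/|y|)$ and $\psi(y)=\int_0^ys\,(2+\sin L(s))\,\mathrm ds$. As $|yL'(y)|\le1$, the function $\psi$ is convex. Write $\theta_n=(t_n,y_n)$ and assume $y_0\ne0$. Since $\psi'(0)=0$, \eqref{eq:epi} shows that $y_n\ne0$ for all $n$. For large $n$, it also gives $t_n=\psi(y_n)$ and
\[
y_n/y_{n+1}=6+2\sin L(y_{n+1})+o(1).
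\]
So $\log(1/|y_n|)$ is of order $n$, and $L(y_n)=\log\log n+o(1)$. For each $\eta>0$, $\log\log k-\log\log n\to0$ uniformly over $\eta n\le k\le n$. Taking geometric means, we get $|y_n|^{-1/n}=6+2\sin(\log\log n)+o(1)$. This proves the claim, since $t_n=O(y_n^2)$.
\end{proof}

\subsection{Comments on H6}\label{app:H6}

We use the notation of Section~\ref{sec:five}. Given positive numbers $\tau_n$ with $\sum\tau_n=\infty$, there is a sequence $(s_n)$ in $[-2\ell,2\ell]$ with $|s_{n+1}-s_n|\le\tau_n$ that behaves as follows. It travels from one endpoint to the other infinitely often, and whenever it arrives at an endpoint at time $n$, it rests there until time $n^2$. We call such a sequence a \emph{schedule} with steps $\tau_n$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $H$ be a $\frac12$-H\"older constant of $U$, and $\eps_n=\kappa\,\omega(a^n)$ with $\kappa>0$ small. The assumption on $\omega$ gives $\sum\eps_n^2=\infty$. Take a schedule with steps $(\eps_n/H)^2$, and define
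\[
\theta_0=U(s_0),\qquad\theta_{n+1}=T\big(|\theta_n|U(s_{n+1})\big).
\]
Then $\theta_n=|\theta_n|U(s_n)$. The ratio $|\theta_{n+1}|/|\theta_n|$ lies in $[r_-,r_+]$, and it equals $r_-$ or $r_+$ during the rests. So \eqref{eq:norate} holds.

Moreover $\theta_{n+1}=\Pi_{\Ks}(S\theta_n+e_n)$, where $e_n=|\theta_n|S(U(s_{n+1})-U(s_n))$ has norm at most $\eps_n|\theta_n|$. Lemma~\ref{lem:interp} gives $h=\sum h_n$ with $\nabla h(\theta_n)=e_n$, so that $\theta_{n+1}=M_h(\theta_n)$. Since $|\theta_n|\ge a^n$ and $\omega$ is a modulus,
\[
\|\nabla^2h_n(x)-\nabla^2h_n(y)\|\le2C_b\kappa\,\omega(|\theta_n|)\Big(1\wedge\frac{|x-y|}{|\theta_n|}\Big)\le2C_b\kappa\,\omega(|x-y|).
\]
For given $x,y$, at most two indices $n$ contribute. So $f=f_h$ has the required properties once $4C_b\kappa\le1$ and $C_b\kappa\,\omega(1)\le\bar\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:em}]
We use the setting of Appendix~\ref{app:H5}. Let $\psi_0=\frac12(|\cdot|^2+\varphi^2)$. Take a schedule with steps $1/(n+1)$, and set
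\[
G_n=G(w(s_n)),\qquad\lambda_0=1,\qquad\lambda_{n+1}=\frac{\lambda_n}{4+2G_{n+1}^2},\qquad y_n=\lambda_nw(s_n).
\]
By Lemma~\ref{lem:gauge}(i), $(1+G_n^2)y_n\in\partial\psi_0(y_n)$. Let $\kappa_n=1+\psi_0(y_{n+1})-\psi_0(y_n)/2$, which tends to $1$. For large $n$, set
\[
e_{n+1}=\kappa_n^{-1}(y_n/2-y_{n+1})-(1+G_{n+1}^2)y_{n+1}.
\]
As $y_n/2-(2+G_{n+1}^2)y_{n+1}=\frac12\lambda_n(w(s_n)-w(s_{n+1}))$, we have $e_n=o(\lambda_n)$.

Discard finitely many terms. Lemma~\ref{lem:interp} then gives $h$ with $h(y_n)=0$, $\nabla h(y_n)=e_n$ and $\|\nabla^2h\|\le1$. The function $\psi=\psi_0+h$ is convex, $0\le\psi\le C|\cdot|^2$, and $\partial\psi=\partial\psi_0+\nabla h$. By \eqref{eq:epi}, $\theta_n=(\psi(y_n),y_n)$ is an EM sequence. Its rates are $\rho_\pm=1/(4+2e^{\mp2\ell})$.

It remains to check (H5). For small $\tau>0$, \eqref{eq:epi} gives $\Pi_\Theta(-\gs+\tau(t,y))=(\psi(\tau z_\tau),\tau z_\tau)$, where $z_\tau$ is bounded and
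\[
y-z_\tau\in(1+o(1))\big(\partial\psi_0(z_\tau)+o(1)\big).
\]
Every limit point $z$ of $z_\tau$ thus satisfies $y-z\in\partial\psi_0(z)$, and this inclusion has a unique solution. Since $\psi(\tau z_\tau)=O(\tau^2)$, the directional derivative exists.
\end{proof}

\section{Technical results}\label{app:tech}

\subsection{A Sard lemma}
The following density argument is of the kind used for the endpoint case of Sard's theorem \cite{bates}.

\begin{lemma}\label{lem:sard}
Let $A\subset\R^2$ and $F\colon A\to\R$ satisfy $|F(x)-F(y)|\le C\|x-y\|^2$. Then $F(A)$ is a null set.
\end{lemma}
\begin{proof}
We may assume that $A$ is compact. The part of $A$ in a square of side $s$ has an image of diameter at most $2Cs^2$, so null sets have null images. It remains to treat the density points of $A$.

Fix an integer $k\ge1$ and a density point $x$. If $y\in A$ is close enough to $x$, the points dividing $[x,y]$ into $k$ equal parts are all within $\|x-y\|/k$ of $A$. Summing $k$ increments gives $|F(x)-F(y)|\le9C\|x-y\|^2/k$.

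Let $A_j$ be the set of $x\in A$ for which this bound holds for all $y\in A$ within distance $1/j$. A fine grid of squares shows that $F(A_j)$ has outer measure at most $C'/k$, with $C'$ independent of $j$ and $k$. The sets $A_j$ increase and cover the density points. Let $j\to\infty$, then $k\to\infty$.
\end{proof}

\subsection{Snowflake curves}
The next lemma goes back to Assouad \cite{assouad}. We include a construction of von Koch type because the dimension of the target matters here.

\begin{lemma}\label{lem:snow}
There are $\gamma\colon[0,1]\to\R^3$ and $C>0$ with $C^{-1}|s-t|^{1/2}\le\|\gamma(s)-\gamma(t)\|\le C|s-t|^{1/2}$.
\end{lemma}
\begin{proof}
Let $m=400$ and $N=m^2$. Start from the straight path in $\mathbb Z^3$ from $0$ to $p=(m,0,0)$. For $j=150,152,\dots,248$, replace the edge from $(j,0,0)$ to $(j+1,0,0)$ by a detour. The detour follows a self-avoiding path of $1596$ edges in $\{j\}\times\{0,\dots,39\}^2$, moves one step along the first axis, and returns along the translated path. The result is a self-avoiding path $p_0,\dots,p_N$, since $400+50\cdot2\cdot1596=N$.

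The \emph{spindle} of a segment is the convex hull of the segment and of the orthogonal disc centered at its midpoint, with radius a quarter of its length. Let $\mathsf W$ be the spindle of $[0,p]$ and $\mathsf W_i$ that of $[p_{i-1},p_i]$. Then $\mathsf W_i\subset\mathsf W$. This is clear for edges on the axis. The other spindles lie in $\{149\le x_1\le250\}$ within distance $56$ of the axis, where $\mathsf W$ has radius at least $74$. Non-consecutive spindles are at distance at least $1/2$. Consecutive spindles, seen from their common vertex, are separated by an angle of at least $\pi/2-2\arctan(1/2)>0$.

Let $\phi_i$ be a similarity of ratio $1/m$ with $\phi_i(0)=p_{i-1}$ and $\phi_i(p)=p_i$. By the contraction principle, there is a continuous path $\gamma\colon[0,1]\to\mathsf W$ from $0$ to $p$ with $\gamma((i-1+t)/N)=\phi_i(\gamma(t))$ for all $i$ and $t$. We must bound $\Lambda(s,t)=\|\gamma(s)-\gamma(t)\|/|s-t|^{1/2}$ above and below.

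If $s$ and $t$ lie in the same interval $I_i=[(i-1)/N,i/N]$, rescaling $I_i$ onto $[0,1]$ preserves $\Lambda$. So we may assume that they do not. The bounds are then clear for $\Lambda(0,t)$ and $\Lambda(s,1)$, and when $s,t$ lie in non-adjacent intervals. If they lie in adjacent intervals with common endpoint $\tau$, the angular separation makes $\|\gamma(s)-\gamma(t)\|$ comparable to $\|\gamma(s)-\gamma(\tau)\|+\|\gamma(\tau)-\gamma(t)\|$. By the endpoint cases, this is comparable to $|s-t|^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:curve}
There is $c>0$ such that, for every $d\ge5$, some $\frac12$-H\"older map $w$ from $[-cd,cd]$ to the unit sphere of $\R^{d-1}$ satisfies \eqref{eq:w}.
\end{lemma}
\begin{proof}
Rescale $\gamma$ so that it is defined on $[-1,1]$ and $\|\gamma\|\le1/2$. The curve $v=(\gamma,\sqrt{1-\|\gamma\|^2})$ lies in the unit sphere of $\R^4$ and is $\frac12$-H\"older. For a universal $c_0>0$ and $s,t\in[-1,1]$,
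\[
\ip{v(s)}{v(t)}=1-\tfrac12\|v(s)-v(t)\|^2\le e^{-c_0|s-t|}.
\]
Extend $v$ to $\R$ by its endpoint values, and let $m=\lfloor(d-1)/4\rfloor\ge1$. For $s\in[-1,m]$, let $\bar s$ be the nearest point of $[0,m-1]$, and set $\chi_k(s)=\cos(\frac\pi2(|\bar s-k|\wedge1))$ for $0\le k<m$. These functions are non-negative and Lipschitz, $\sum_k\chi_k^2=1$, and $\chi_k(s)=0$ unless $|s-k|\le1$.

The unit vectors $w(s)=(\chi_k(s)v(s-k))_{0\le k<m}\in\R^{4m}\subset\R^{d-1}$ therefore form a $\frac12$-H\"older curve, and
\[
\ip{w(s)}{w(t)}\le e^{-c_0|s-t|}\sum_k\chi_k(s)\chi_k(t)\le e^{-c_0|s-t|}.
\]
As $m+1\ge d/4$, an affine change of parameter gives the result with $c=c_0/8$.
\end{proof}

\subsection{Interpolation of gradients}

\begin{lemma}\label{lem:interp}
Let $b\in(0,1)$. Let $(x_k)$ be a finite or infinite sequence of non-zero vectors in a Euclidean space, with $|x_{k+1}|\le b|x_k|$. Let $|e_k|\le\eps_k|x_k|$, with $\eps_k\to0$ if the sequence is infinite. There are smooth functions $h_k$, supported in the disjoint closed balls of centers $x_k$ and radii $(1-b)|x_k|/4$, such that
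\[
h_k(x_k)=0,\qquad\nabla h_k(x_k)=e_k,\qquad\|\nabla^jh_k\|\le C_b\,\eps_k|x_k|^{2-j}\quad(0\le j\le3),
\]
and $h_k=0$ if $e_k=0$. The constant $C_b$ depends only on $b$ and the dimension. The sum $h=\sum h_k$ is $C^2$, is smooth away from $0$, and vanishes at $0$ with its first two derivatives.
\end{lemma}
\begin{proof}
Let $\tau=(1-b)/4$. The balls are disjoint because $b(1+\tau)<1-\tau$. Take a smooth $\chi$ equal to $1$ near $0$ and supported in $\{|\cdot|<\tau\}$, and put $h_k(x)=\ip{e_k}{x-x_k}\,\chi((x-x_k)/|x_k|)$. The bounds follow by scaling. The sum is locally finite away from $0$, and $\nabla^jh(x)=o(|x|^{2-j})$ at $0$ for $j\le2$, which gives the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{an} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20:207--229, 1967.
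\bibitem{assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111:429--448, 1983.
\bibitem{gmres} \emph{Asymptotic convergence of nonlinear GMRES: sharp rates and irregular residual behavior}. Preprint, arXiv:2612.47292.
\bibitem{bwy} S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45:77--120, 2017.
\bibitem{bates} S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. \emph{Proc. Amer. Math. Soc.} 117:279--283, 1993.
\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1--68, 1999.
\bibitem{bubeck} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8:231--357, 2015.
\bibitem{bb} L. Bungert and M. Burger. Gradient flows and nonlinear power methods for the computation of nonlinear eigenfunctions. arXiv:2105.08405, 2021.
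\bibitem{dlr} A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39:1--38, 1977.
\bibitem{dlc} R. Douc and S. Le Corff. Asymptotic convergence of iterative optimization algorithms. arXiv:2302.12544, 2023.
\bibitem{ferry} S. Ferry. When $\eps$-boundaries are manifolds. \emph{Fund. Math.} 90:199--210, 1976.
\bibitem{hajlasz} P. Haj\l asz. Whitney's example by way of Assouad's embedding. \emph{Proc. Amer. Math. Soc.} 131:3463--3467, 2003.
\bibitem{is} A. Iusem and A. Seeger. On convex cones with infinitely many critical angles. \emph{Optimization} 56:115--128, 2007.
\bibitem{mr} X.-L. Meng and D. B. Rubin. On the global and componentwise rates of convergence of the EM algorithm. \emph{Linear Algebra Appl.} 199:413--425, 1994.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
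\bibitem{norton} A. Norton. Functions not constant on fractal quasi-arcs of critical points. \emph{Proc. Amer. Math. Soc.} 106:397--405, 1989.
\bibitem{pituk} M. Pituk. More on Poincar\'e's and Perron's theorems for difference equations. \emph{J. Difference Equ. Appl.} 8:201--216, 2002.
\bibitem{ss} A. Seeger and D. Sossa. Singular value analysis of linear maps under conic constraints. \emph{Set-Valued Var. Anal.} 31, 2023.
\bibitem{st} A. Seeger and M. Torki. On eigenvalues induced by a cone constraint. \emph{Linear Algebra Appl.} 372:181--206, 2003.
\bibitem{shapiro} A. Shapiro. Directionally nondifferentiable metric projection. \emph{J. Optim. Theory Appl.} 81:203--204, 1994.
\bibitem{vr} T. Vu and R. Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. arXiv:2112.11760, 2021.
\bibitem{whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1:514--517, 1935.
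\end{thebibliography}

\end{document}
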